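# Determining the Worst-Case Error of Neural Networks from the Margin Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Wang and Zhou proposed the margin ratio, the standard deviation of the margin divided by its mean, as a measure of generalization for deep networks. In their bound the ratio multiplies several other constants of the network, so its own contribution is unclear. In this paper, we determine what the ratio guarantees by itself. Suppose that a layer is trained on $\rho$ fixed features with $m$ examples from $k$ classes, and that the layers above it are arbitrary. If the margin ratio of the layer is at most $\lambda$, then with probability at least $1-\delta$ the test error is at most
$$\Big(\lambda+\sqrt{(\rho+k)/m}+\sqrt{\ln(2/\delta)/m}\Big)^2 .$$
No assumption on the weights or the data distribution is needed. When $\rho$ is proportional to $m$, the bound is asymptotically attained for every $\lambda$ at which it is nontrivial. A PAC-Bayesian version allows all layers to be trained. The main tool is a new inequality for sums of positive semidefinite matrices, which extends the lower edge of the Marchenko–Pastur law to arbitrary distributions.

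## 1 Introduction

Margin theory explains generalization by the confidence with which a classifier fits its training set [SFBL98]. The best-known bounds for deep networks use a single margin threshold, normalized by weight norms or by measures of noise stability [BFT17, AGNZ18]. Work on boosting and kernel machines suggests that the mean and variance of the margin are more informative [GZ13, ZZ20].

Lyu, Wang and Zhou [LWZ22] bring this view to deep networks through the ratio $\lambda=\theta/r$ of the margin standard deviation to the margin mean. Their experiments relate a small ratio both to a small test error and to a small intra-class variance of the learned representation. In their bound, however, the ratio enters the complexity term through a factor $(1+\lambda)/(1-\lambda)$. This factor tends to one as the margins concentrate, and what remains is a function of error-resilience constants measured on validation data.

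Unlike the minimum margin, the ratio does not change when the weights are rescaled, so it needs no normalization. We therefore ask: *if we know only the margin ratio of a layer on the training set, how large can the test error be?* Our contributions are the following.

***Exact guarantee.*** For a fixed number of classes and $\rho/m\to\kappa$, the worst-case error is $\min\{1,(\lambda+\sqrt\kappa)^2\}$. The upper bound holds at every sample size and for every distribution. It depends on the number of inputs of the layer rather than its number of weights.

***Matrix inequality.*** We compare the clipped expectation of a nonnegative quadratic form with its sample mean, uniformly over all such forms on $\mathbb R^n$. Although these forms have about $n^2/2$ parameters, the deviation is governed by $\sqrt{n/m}$, with the optimal constant one.

Section 2 reviews related work and Section 3 fixes notation. Section 4 states the results, and Section 5 proves them. Section 6 connects them to training objectives, and Section 7 concludes.

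## 2 Related work

Sharp bounds in terms of a norm-normalized margin are known for halfspaces [LS25] and for the hard-margin SVM [HK26]. The use of two moments, through Cantelli's inequality, underlies the minimax probability machine [LEBJ02] and bounds for majority votes [LLM+06, WML+21]. Their guarantees estimate these moments under boundedness assumptions. Jiang et al. [JKMB19] normalize hidden-layer margins by the variance of the representation, and Galanti et al. [GGH22] bound the nearest-center error by a ratio of class variances to squared distances between class means. Definition 4.1 below follows these two ideas.

Zhou et al. [ZKSS21] prove bounds of the form $\sqrt{\text{risk}}\le\sqrt{\text{training risk}}+\text{complexity}$, with asymptotically sharp constants, for linear regression on Gaussian data. For arbitrary distributions, the classical comparison of truncated population and empirical norms loses a factor of two and a logarithm [GKKW02, Chapter 11]. Mourtada et al. [MVZ21] remove such losses, in expectation, for the truncated least squares estimator. Stellato et al. [SVG17] prove an empirical Chebyshev inequality for the sample Mahalanobis distance. These last two results use leverage scores and concern one particular function of the sample. Ours holds for all quadratic forms at once, with exponential confidence.

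Lower bounds on sample covariance matrices usually assume moment or small-ball conditions [SV13, KM15, Oli16]. Cohen et al. [CLM+15] show that reweighting a few rows makes all leverage scores small. Combined with a matrix Chernoff bound, their idea leads to comparisons like ours with an extra logarithm of the dimension and without sharp constants. Our proof borrows the leave-one-out use of leverage scores, the idea of a spectral barrier [BSS12, SV13], and the Margulis–Russo method of differentiating in the intensity of a Poisson process [LP17].

## 3 Notations

The training set $S=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from a distribution $\mathcal D$ with $k\ge2$ labels. We single out one layer of a network and write the classifier as
$$h(x)=g(W\Phi(x)).$$
Here $\Phi:\mathcal X\to\mathbb R^\rho$ represents the lower layers, and $W$ has $\rho$ columns and any number of rows. The measurable map $g$ represents everything above $W$, including the activation and the final decision. Ties count as errors. The test error is $L_0=\Pr_{\mathcal D}[h(x)\ne y]$, and the training error is $\widehat L_0$.

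For the last layer of a binary network, we take $y\in\{\pm1\}$, $W=w^\top$ and $g=\operatorname{sign}$. The margin is then $\gamma(x,y)=y\,w^\top\Phi(x)$. Its mean and variance on $S$ are denoted by $r$ and $\theta^2$.

For symmetric matrices, $\langle M,N\rangle=\operatorname{tr}(MN)$, and $\preceq$ is the positive semidefinite order.

## 4 Margin ratio without norm constraints

Subsection 4.1 defines the margin ratio of a layer. Subsection 4.2 recalls the available bounds, and Subsection 4.3 presents ours.

### 4.1 The margin ratio of a layer

For a layer with several outputs, we compare the spread of each class around a center with the margin of that center.

**Definition 4.1** (Layer margin ratio). For centers $c=(c_1,\dots,c_k)$ in the output space of $W$, let
$$r_c=\min_y\operatorname{dist}\big(c_y,\{v:g(v)\ne y\}\big),\qquad \theta_c^2=\frac1m\sum_{i=1}^m\|W\Phi(x_i)-c_{y_i}\|_2^2 .$$
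The margin ratio of the layer is $\Lambda=\inf\{\theta_c/r_c: r_c>0\}$, with $\inf\emptyset=\infty$.

If the centers are the class means, then $\theta_c^2$ is the intra-class variance. For a binary last layer with $r>0$, the centers $\pm(r^2+\theta^2)/r$ give
$$\Lambda^2\le\frac1m\sum_{i=1}^m\Big(1-\frac{r\,\gamma(x_i,y_i)}{r^2+\theta^2}\Big)^2=\frac{(\theta/r)^2}{1+(\theta/r)^2}.\tag{1}$$
Hence a bound in terms of $\Lambda$ also applies to the ratio of [LWZ22], measured on the training set.

### 4.2 Existing results

For a $d$-layer ReLU network, the bound stated in [LWZ22] is
$$L_0\le\widehat L_{r,\theta}+\mathcal O\left(\sqrt{\frac1m\Big[\Big(\frac{1+\lambda}{1-\lambda}\Big)^2R+\ln\frac{6m}\delta\Big]}\right).$$
There $r$ and $\theta$ are parameters, $\lambda=\theta/r$, and $\widehat L_{r,\theta}$ is the fraction of training margins outside $(r-\theta,r+\theta]$. The quantity $R$ collects the depth and the cushion and contraction constants.

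A bound without such constants comes from VC theory.

**Theorem 4.2** ([LLS01]; see [KL26] for halfspaces). *If the error sets of a class have VC dimension $V\le m$, then with probability at least $1-\delta$ every classifier in the class satisfies*
$$L_0\le\widehat L_0+\mathcal O\left(\sqrt{\widehat L_0\,\frac{V\ln(e/\widehat L_0)+\ln(1/\delta)}m}+\frac{V\ln(em/V)+\ln(1/\delta)}m\right).$$

Markov's inequality gives $\widehat L_0\le\Lambda^2$, so this yields a bound in terms of the ratio. It carries a logarithmic factor and an unspecified constant. Moreover, $V$ is at least of order $\rho k$ for a last layer. For an inner layer with unrestricted $g$, one can apply the theorem to complements of ellipsoids, but then $V$ is at least of order $\rho^2$.

### 4.3 Main results

We start with the matrix inequality from which the upper bounds follow.

**Lemma 4.3.** *Let $Z,Z_1,\dots,Z_m$ be i.i.d. positive semidefinite $n\times n$ matrices, not almost surely zero, and let $\bar Z=\frac1m\sum_iZ_i$. Take either*

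- *$\beta=0$ and $D=n$, with no further assumption; or*
- *$\beta>0$ and $D=\operatorname{tr}\big(\Sigma(\Sigma+\beta I)^{-1}\big)$, where $\Sigma=\mathbb EZ$ is assumed finite.*

*Fix $a,\delta\in(0,1)$. With probability at least $1-\delta$, every $N\succeq0$ satisfies*
$$\mathbb E\min\{1,\langle N,Z\rangle\}\le\frac{\langle N,\bar Z+\beta I\rangle}{a}+\frac{\big(\sqrt D+\sqrt{\ln(2/\delta)}\big)^2}{(1-a)m}.\tag{2}$$

For $A,B>0$, the minimum of $A/a+B/(1-a)$ over $a\in(0,1)$ is $(\sqrt A+\sqrt B)^2$. Thus, for each fixed $\ell>0$, with probability at least $1-\delta$, every $N\succeq 0$ with $\langle N,\bar Z+\beta I\rangle\le\ell$ satisfies
$$\sqrt{\mathbb E\min\{1,\langle N,Z\rangle\}}\le\sqrt\ell+\sqrt{\frac Dm}+\sqrt{\frac{\ln(2/\delta)}m}.\tag{3}$$
Take $\beta=0$ and $n<m$. By (3), a form that is at least one on almost all of the population has sample mean at least about $(1-\sqrt{n/m})^2$. This is the lower edge of the Marchenko–Pastur law.

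**Theorem 4.4.** *Let $\Phi$ be independent of $S$, and fix $\lambda\ge0$ and $\delta\in(0,1)$. Each of the following statements holds with probability at least $1-\delta$.*

*(i) Every pair $(W,g)$ with $\Lambda\le\lambda$ satisfies*
$$\sqrt{L_0}\le\lambda+\sqrt{\frac{\rho+k}m}+\sqrt{\frac{\ln(2/\delta)}m}.$$

*(ii) Every binary last layer with $r>0$ and $\theta/r\le\lambda$ satisfies*
$$\sqrt{L_0}\le\frac{\lambda}{\sqrt{1+\lambda^2}}+\sqrt{\frac{\rho+1}m}+\sqrt{\frac{\ln(2/\delta)}m}.$$

*(iii) Suppose that $z=(\Phi(x),e_y)$ has a finite second moment matrix $\Sigma$, and fix $\beta>0$. Then (i) holds with $\operatorname{tr}(\Sigma(\Sigma+\beta I)^{-1})$ in place of $\rho+k$, provided that $\beta(\|W\|_F^2+\sum_y\|c_y\|_2^2)$ is added to $\theta_c^2$ in Definition 4.1.*

Part (ii) is Cantelli's inequality with sample moments in place of population moments. It holds uniformly in $w$, even if the population moments do not exist. Part (iii) covers layers that are wider than the sample size.

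The next theorem shows that part (i) is exact.

**Theorem 4.5.** *Let $\lambda\ge0$ and $\kappa,\varepsilon>0$, and let $m\to\infty$ with $\rho/m\to\kappa$. There are a fixed ReLU classifier $g$ (with biases) and distributions of $(\Phi(x),y)$ with two balanced, linearly separable classes such that, with probability tending to one, some $W$ satisfies*
$$\Lambda\le\lambda\qquad\text{and}\qquad L_0\ge\min\{1,(\lambda+\sqrt\kappa)^2\}-\varepsilon .$$

Finally, we allow the lower layers to be trained, and we no longer fix $\lambda$ in advance. As usual in PAC-Bayesian analysis [McA03], the lower weights $\omega$ are drawn from a posterior, for instance by adding noise to their trained values.

**Theorem 4.6.** *Let $\Phi_\omega(x)\in\mathbb R^\rho$ be jointly measurable, and let $P$ be a distribution of $\omega$ that is independent of $S$. With probability at least $1-\delta$, for all distributions $Q$ and all $(W,g)$,*
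$$\sqrt{\mathbb E_{\omega\sim Q}L_0}\le\sqrt{\mathbb E_{\omega\sim Q}\Lambda^2}+\frac{\sqrt{\rho+k}+1+\sqrt{D_{\rm KL}(Q\|P)+\ln(3m^2/\delta)}}{\sqrt m}.$$

The layers below $W$ contribute a divergence, $W$ contributes its number of inputs, and the layers above it enter only through $\Lambda$. Taking $P=Q$ to be a point mass gives a version of Theorem 4.4(i) that holds for all $\lambda$ simultaneously.

**Discussion.** Compared with the bound obtained from Theorem 4.2, Theorem 4.4 removes the logarithm, replaces $\rho k$ or $\rho^2$ by $\rho+k$, and identifies the constant. For $\rho=512$, $k=1000$ and $m=1.28\cdot10^6$, the term $\sqrt{(\rho+k)/m}$ is about $0.034$, whereas $\sqrt{\rho k/m}$ is about $0.63$. Our bound is informative only when $\Lambda<1$, and Theorem 4.2 can be better when $\widehat L_0$ is far below $\Lambda^2$.

Two features of the formulation are necessary. First, trained lower layers must contribute something. A wide trained layer can interpolate random binary labels, which gives $\rho=1$, $\Lambda=0$ and $L_0\ge1/2$.

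Second, for $k\ge3$ the variance of the scalar margin $f_y-\max_{j\ne y}f_j$ cannot replace $\theta_c^2$. Let $x$ be uniform on a circle, with $\Phi(x)=(1,x)$ and $y=1$. Choose an affine function $\psi$ that is positive on the sample and negative on the middle half of the largest gap between sample points. For large $K$, the scores $f=(1,0,1-K\psi)$ have margin exactly one on all of $S$. Their error is of order $(\ln m)/m$, although $\rho+k=6$.

## 5 Proofs

We first prove a deterministic lemma. When $H=0$, its maximizer is $A^{-1}$, and for $Z$ of rank one, part (c) is the Sherman–Morrison identity for leverage scores. The lemma shows that one direction of this identity survives a concave perturbation.

**Lemma 5.1.** *Let $H$ be a bounded, continuous, concave and nondecreasing function on the positive semidefinite $n\times n$ matrices. For $A\succ0$, let $M=M(A)$ maximize*
$$\ln\det M-\langle M,A\rangle+H(M)$$
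*over $M\succ0$. Then:*

*(a) $\langle M,A\rangle\le n+H(M)-\big(H(N)-\langle N,A\rangle\big)$ for every $N\succeq0$;*

*(b) $M\succeq A^{-1}$;*

*(c) for every $Z\succeq0$, we have $\langle M(A+Z),Z\rangle\ge q/(1+q)$, where $q=\langle M,Z\rangle$.*

**Proof.** The objective is strictly concave. It tends to $-\infty$ at the boundary of the cone and at infinity, locally uniformly in $A$. Hence $M(A)$ exists, is unique, and is continuous in $A$.

Move from $M$ towards any $N\succeq0$, use the concavity of $H$, and differentiate the other two terms. This gives
$$\langle M^{-1}-A,\,N-M\rangle+H(N)-H(M)\le0.\tag{4}$$
Part (a) follows because $\langle M^{-1},N\rangle\ge0$ and $\langle M^{-1},M\rangle=n$. Taking $N=M+vv^\top$ and using monotonicity gives $v^\top(M^{-1}-A)v\le0$ for all $v$, which proves (b).

For (c), write $M'=M(A+Z)$ and $q'=\langle M',Z\rangle$. We may assume $Z\ne0$ and $q'<q$. Add (4) for $A$ with $N=M'$ to (4) for $A+Z$ with $N=M$. The terms involving $A$ and $H$ cancel, leaving
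$$\langle M^{-1},M'\rangle+\langle M'^{-1},M\rangle-2n\le q-q'.$$
The left side equals $\sum_j(1-\mu_j)^2/\mu_j$, where $\mu_j$ are the eigenvalues of $M^{-1/2}M'M^{-1/2}$. Put $\sigma=q'/q\in(0,1)$. Since $M'\succeq\mu_{\min}M$, we have $\mu_{\min}\le\sigma$. The function $(1-\mu)^2/\mu$ decreases on $(0,1)$, so
$$(1-\sigma)^2/\sigma\le q(1-\sigma).$$
Therefore $\sigma\ge1/(1+q)$. ∎

### 5.1 Proof of Lemma 4.3

We replace the sample by a Poisson sample and show that the failure probability decreases quickly with its intensity. Let $\nu$ be $m$ times the law of $Z$, and put
$$u=\ln(2/\delta),\qquad x=(\sqrt D+\sqrt u)^2,\qquad t=\frac{x}{1-a}.$$
If $\beta>0$, let $b=m\beta$. If $\beta=0$, let $b>0$ be arbitrary for now.

For a finite multiset $\xi$ of positive semidefinite matrices, let $A_\xi=bI+\sum_{Z\in\xi}Z$. Call $\xi$ *bad* if some $N\succeq0$ satisfies
$$\int\min\{1,\langle N,Z\rangle\}\,d\nu(Z)-\frac{\langle N,A_\xi\rangle}a>t.\tag{5}$$
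Let $B(\xi)$ be the indicator of this event. It is measurable, since (5) is an open condition on $A_\xi$. Adding a point can only decrease the left side of (5), so $B(\xi+Z)\le B(\xi)$, where $\xi+Z$ denotes $\xi$ with the point $Z$ added.

**Step 1: two Poisson identities.** Let $\xi$ consist of a Poisson($sm$) number of independent copies of $Z$, and let $F(s)=\mathbb EB(\xi)$. If $\pi_j$ is the probability that $j$ independent copies are bad, then
$$F(s)=\sum_{j\ge0}e^{-sm}\frac{(sm)^j}{j!}\pi_j .$$
Termwise differentiation gives
$$F'(s)=-\mathbb E\int\big(B(\xi)-B(\xi+Z)\big)\,d\nu(Z).\tag{6}$$
For measurable $G\ge0$, the Mecke equation [LP17, Theorem 4.1] states that
$$\mathbb E\sum_{Z\in\xi}G(\xi,Z)=s\,\mathbb E\int G(\xi+Z,Z)\,d\nu(Z).\tag{7}$$

Now fix $s\in(a,1]$ and put $\tau=s/a-1$, so that $a\tau=s-a$. We use Lemma 5.1 with
$$H(M)=a\int\min\{\tau,\langle M,Z\rangle\}\,d\nu(Z),$$
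and write $M_\xi=M(A_\xi)$. The next two steps bound the quantity
$$T=\mathbb E\Big[B(\xi)\sum_{Z\in\xi}\langle M_\xi,Z\rangle\Big]$$
from above and from below.

**Step 2: upper bound.** Suppose that $\xi$ is bad, with witness $N$. By (5),
$$H(\tau N)-\langle\tau N,A_\xi\rangle>a\tau t=(s-a)t .$$
Let $\Psi(A)=n-b\operatorname{tr}A^{-1}$. Parts (a) and (b) of Lemma 5.1 give
$$\sum_{Z\in\xi}\langle M_\xi,Z\rangle=\langle M_\xi,A_\xi\rangle-b\operatorname{tr}M_\xi\le\Psi(A_\xi)+H(M_\xi)-(s-a)t .$$

We claim that $\mathbb E[B(\xi)\Psi(A_\xi)]\le DF(s)$. This is immediate if $\beta=0$, since then $D=n$. It is also immediate if $F(s)=0$. Otherwise, (7) and the monotonicity of $B$ give
$$\mathbb E\Big[B(\xi)\sum_{Z\in\xi}Z\Big]=s\,\mathbb E\int B(\xi+Z)Z\,d\nu(Z)\preceq F(s)\,m\Sigma .$$
The function $\Psi$ is concave and nondecreasing. By Jensen's inequality,
$$\mathbb E[\Psi(A_\xi)\mid B(\xi)=1]\le\Psi(bI+m\Sigma)=D,$$
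which proves the claim. Consequently,
$$T\le\mathbb E[B(\xi)H(M_\xi)]+\big(D-(s-a)t\big)F(s).\tag{8}$$

**Step 3: lower bound.** For every $q\ge0$,
$$\frac{sq}{1+q}\ge a\min\{\tau,q\}.$$
Indeed, $s/(1+q)\ge a$ when $q\le\tau$, and the left side increases with $q$. Combining this with (7) and Lemma 5.1(c), we obtain
$$T=s\,\mathbb E\int B(\xi+Z)\langle M_{\xi+Z},Z\rangle\,d\nu(Z)\ge\mathbb E\int B(\xi+Z)\,a\min\{\tau,\langle M_\xi,Z\rangle\}\,d\nu(Z).$$
Write $B(\xi+Z)=B(\xi)-\big(B(\xi)-B(\xi+Z)\big)$. The difference in parentheses is nonnegative, and the factor multiplying it is at most $a\tau=s-a$. By (6),
$$T\ge\mathbb E[B(\xi)H(M_\xi)]+(s-a)F'(s).\tag{9}$$

**Step 4: integration.** The term involving $H$ is finite and cancels between (8) and (9). Hence
$$F'(s)\le\Big(\frac D{s-a}-t\Big)F(s)\qquad\text{for all }s\in(a,1].$$
It follows that $F(s)e^{ts}(s-a)^{-D}$ is nonincreasing on $(a,1]$. Since $x>D$, the point $s_0=a+D/t$ lies in this interval. Comparing $s=1$ with $s=s_0$ and using $F(s_0)\le1$, we get
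$$F(1)\le(x/D)^De^{D-x}\le e^{-u}.$$
The last step uses $D\ln(x/D)=2D\ln(1+\sqrt{u/D})\le2\sqrt{Du}$.

The sequence $\pi_j$ is nonincreasing, and a Poisson variable with integer mean $m$ has median $m$ [Cho94]. Thus $F(1)\ge\pi_m/2$, and so $\pi_m\le2e^{-u}=\delta$.

For $\beta>0$, the sample is bad exactly when (2) fails for some $N$. For $\beta=0$, the bad events increase to this failure event as $b\downarrow0$, because (5) is strict. ∎

### 5.2 Proof of Theorem 4.4

Let $z=(\Phi(x),e_y)\in\mathbb R^{\rho+k}$ and $Z=zz^\top$. Given $(W,g)$ and centers with $r_c>0$, put
$$V=[\,W,\,-c_1,\dots,-c_k\,],\qquad N=V^\top V/r_c^2 .$$
Then $\langle N,Z\rangle=\|W\Phi(x)-c_y\|_2^2/r_c^2$, which is at least one whenever $h(x)\neq y$. Therefore
$$L_0\le\mathbb E\min\{1,\langle N,Z\rangle\},\qquad\langle N,\bar Z\rangle=\theta_c^2/r_c^2.\tag{10}$$

Let $\epsilon=\sqrt{(\rho+k)/m}+\sqrt{\ln(2/\delta)/m}$. Apply (2) with $\beta=0$ and take the infimum over $c$. With probability at least $1-\delta$, every pair $(W,g)$ satisfies
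$$L_0\le\Lambda^2/a+\epsilon^2/(1-a).$$
For $\lambda>0$, the choice $a=\lambda/(\lambda+\epsilon)$ proves (i). For $\lambda=0$, consider the event that some pair has $\Lambda=0$ and $L_0>\epsilon^2/(1-a)$. It has probability at most $\delta$, and it increases to the failure event of (i) as $a\downarrow0$.

Part (iii) follows in the same way with $\beta>0$, since $\operatorname{tr}N=(\|W\|_F^2+\sum_y\|c_y\|_2^2)/r_c^2$.

For (ii), take $z=(1,y\Phi(x))\in\mathbb R^{\rho+1}$ and $N=vv^\top$, where $v=\big(1,-rw/(r^2+\theta^2)\big)$. Then $\langle N,zz^\top\rangle\ge1$ whenever $\gamma(x,y)\le0$. By the equality in (1), $\langle N,\bar Z\rangle\le\lambda^2/(1+\lambda^2)$. The same argument applies. ∎

### 5.3 Proof of Theorem 4.5

The construction adds Gaussian noise to a fraction of the examples. The layer then selects the directions in which this noise looks smallest on the training set.

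**Parameters.** Choose $\alpha>0$ strictly below $\min\{1,(\lambda+\sqrt\kappa)^2\}$ and within $\varepsilon/2$ of it. Put $\sigma=\max\{0,\sqrt\alpha-\sqrt\kappa\}$. If $\lambda>0$, then $\sigma<\lambda$, and we choose $r_1\in(0,1)$ with $\sigma<\lambda r_1$. If $\lambda=0$, we take $r_1=1/2$. Fix $r_2\in(r_1,1)$ and an integer $p$ such that $\Pr[\chi_p^2>pr_2^2]\ge1-\varepsilon/2$.

**Upper layers.** Choose finitely many unit vectors $a_j\in\mathbb R^p$ such that $\max_ja_j^\top v\ge(r_1/r_2)\|v\|_2$ for all $v$. The function $\psi(v)=r_1-\max_ja_j^\top v$ is positive when $\|v\|_2<r_1$ and negative when $\|v\|_2>r_2$. On $\mathbb R\times\mathbb R^p$, define
$$g(t,v)=\operatorname{sign}\big(|t+\psi(v)|-|t-\psi(v)|\big)=\operatorname{sign}\big(t\,\psi(v)\big).$$
Maxima and absolute values are computed by ReLU units, so $g$ is a ReLU classifier that does not depend on $m$. The centers $c_y=(y,0)$ satisfy $r_c\ge r_1$.

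**Distribution and weights.** Let $\Phi(x)=(y,\zeta G)$, where $y$ is uniform on $\{\pm1\}$, $\zeta$ is Bernoulli($\alpha$), and $G\sim\mathcal N(0,I_{\rho-1})$, all independent. Let the rows of $U$ be orthonormal eigenvectors for the $p$ smallest eigenvalues of
$$\widehat\Sigma=\frac1m\sum_{i=1}^m\zeta_iG_iG_i^\top .$$
Define $W(t,v)=(t,Uv/\sqrt p)$. Then $\theta_c^2$ is the average of these $p$ eigenvalues.

**The ratio.** The number of nonzero terms in $\widehat\Sigma$ is $(\alpha+o_P(1))m$. By the Marchenko–Pastur theorem [MP67], the spectral distribution of $\widehat\Sigma$ converges in probability to a law whose support has smallest point $\sigma^2$. Since $p$ is fixed, $\theta_c^2\le\sigma^2+o_P(1)$.

For $\lambda>0$, this gives $\Lambda\le\theta_c/r_1\le\lambda$ with probability tending to one. For $\lambda=0$, we have $\alpha<\kappa$. The kernel of $\widehat\Sigma$ then has dimension at least $p$ with probability tending to one, in which case $\Lambda=0$.

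**The error.** For a fresh example, $UG\sim\mathcal N(0,I_p)$. The example is misclassified if $\zeta=1$ and $\|UG\|_2^2>pr_2^2$. Hence
$$L_0\ge\alpha(1-\varepsilon/2)\ge\min\{1,(\lambda+\sqrt\kappa)^2\}-\varepsilon .\qquad∎$$

### 5.4 Proof of Theorem 4.6

Let $n=\rho+k$, and build $Z$ from $\Phi_\omega$ as in Subsection 5.2. Define
$$\Delta_\omega=\sup_{N\succeq0}\Big(\sqrt{m\,\mathbb E\min\{1,\langle N,Z\rangle\}}-\sqrt{m\langle N,\bar Z\rangle}-\sqrt n-1\Big)_+ .$$
By continuity, the supremum can be restricted to a countable dense set, so $\Delta_\omega$ is jointly measurable in $\omega$ and $S$. Also $\Delta_\omega^2\le m$.

Only matrices with $\langle N,\bar Z\rangle\le1$ contribute to the supremum. For each of them, $j-1\le\sqrt{m\langle N,\bar Z\rangle}\le j$ for some $j\in\{1,\dots,m\}$. Applying (3) with $\ell=j^2/m$ and taking a union bound gives $\Pr_S[\Delta_\omega^2>u]\le2me^{-u}$ for all $u>0$. Thus
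$$\mathbb E_Se^{\Delta_\omega^2}=1+\int_0^me^u\Pr_S[\Delta_\omega^2>u]\,du\le3m^2 .$$

By Fubini's theorem and Markov's inequality, $\mathbb E_{\omega\sim P}\,e^{\Delta_\omega^2}\le3m^2/\delta$ with probability at least $1-\delta$. On this event, the change-of-measure inequality $\mathbb E_Qf\le D_{\rm KL}(Q\|P)+\ln\mathbb E_Pe^f$ gives, for every $Q$,
$$\mathbb E_Q\Delta_\omega^2\le D_{\rm KL}(Q\|P)+\ln(3m^2/\delta).$$
By (10), every $\omega$, $W$ and $g$ satisfy $\sqrt{L_0}\le\Lambda+(\sqrt n+1+\Delta_\omega)/\sqrt m$. The triangle inequality in $L^2(Q)$ completes the proof. ∎

## 6 Optimizing the margin ratio

At the last layer, $\Lambda$ is controlled by convex training losses. For $k$ classes and the arg max decision, the centers $c_y=e_y$ have $r_c=1/\sqrt2$. Therefore
$$\Lambda^2\le\frac2m\sum_{i=1}^m\|W\Phi(x_i)-e_{y_i}\|_2^2 .$$
Since our bounds are uniform in $W$, they apply to every iterate of every method that reduces this square loss.

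For two classes, the same holds for the mdNet loss of [LWZ22]. With hyper-parameters $r_0>\theta_0\ge0$ and $0<\eta\le1$, this loss is
$$\ell_{\rm md}(\gamma)=\frac{(r_0-\theta_0-\gamma)_+^2}{(r_0-\theta_0)^2}+\eta\,\frac{(\gamma-r_0-\theta_0)_+^2}{(r_0+\theta_0)^2}.$$
Put $\lambda_0=\theta_0/r_0$. Checking each of the three ranges of $\gamma$ gives $|1-\gamma/r_0|\le\lambda_0+(1+\lambda_0)\sqrt{\ell_{\rm md}(\gamma)/\eta}$. With the centers $\pm r_0$, the triangle inequality yields
$$\Lambda\le\lambda_0+(1+\lambda_0)\sqrt{\widehat L_{\rm md}/\eta},$$
where $\widehat L_{\rm md}$ is the average training loss. Theorem 4.6 thus turns the value of this objective into an explicit bound on the test error.

## 7 Conclusion

We have determined the asymptotic worst-case test error of a layer with a given margin ratio and a given number of inputs. It equals $(\lambda+\sqrt{\rho/m})^2$, capped at one, and the matching upper bound needs no assumption on norms, moments or noise stability.

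One constant remains undetermined. The construction in Theorem 4.5 uses a layer with several outputs, so it does not show that the coefficient of $\sqrt{(\rho+1)/m}$ in Theorem 4.4(ii) is optimal for a single output. It also remains to measure how small $\Lambda$ is at the inner layers of networks used in practice.
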